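# Cylindrical Quantization for Probabilistic Programs with Shallow Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AQUA algorithm of Huang, Dutta and Misailovic quantizes a probabilistic program on a grid with $M$ intervals per variable. For a Lipschitz density on a bounded box, its distribution function has error $O(1/M)$. We replace the grid by a *cylindrical cube*, in which the nodes of a variable depend on the values of a few other variables.

We treat programs with bounded loops, built from arithmetic, tests, $1/x$, $\exp$, $\log$ and $\ln\Gamma$, with bounded nesting. The density may be discontinuous, unbounded, and of unbounded support. Let $s$ be the unrolled size, $z$ the normalizing constant, and $K$ a given cutoff that controls tails and stiffness. Put $S=s+K+\log(1/\varepsilon)+\log^+(1/z)$. Let $h$ be the treedepth of the graph that joins two variables only when they meet in a test or in a singular or stiff function call.

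We prove that $M=S^{2^{O(h)}}$ nodes per variable give the posterior distribution function at a query point within $\varepsilon$, however the variables are otherwise coupled. If the full dependency graph has treewidth $w$, the answer can be computed in time $S^{(w+1)2^{O(h)}}$. Under the Exponential Time Hypothesis, the exponent must be $\Omega(w2^h)$ for $w\ge3$.

## 1 Introduction

Quantization turns a continuous probabilistic program into a discrete one, whose posterior is a finite sum. It is deterministic and can come with error bounds. Its cost depends on how many values each variable needs, and on how much of the program's independence structure survives.

The main theorem of AQUA [1, Theorem 3] shows that a uniform grid converges in distribution. It assumes a Lipschitz density and restricts the posterior to a box. Its proof gives error $O(1/M)$, with a constant that grows with the Lipschitz constant and with $1/z$. That rate is attained: for the density $2x$ on $[0,1]$ and even $M$, the error at $1/2$ is $1/(4(M-1))$.

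Gaussian quadrature converges much faster on analytic densities, but branching destroys analyticity. Worse, integrating out one variable creates new singularities in the others. *Can a branching program be quantized with a number of nodes polynomial in its size and in $\log(1/\varepsilon)$, while keeping its independence structure?*

**Cylindrical Cubes.** We show that it can when its branching is shallow. We separate two kinds of dependence. Tests, and calls such as $\log x$ near $0$, couple variables *sharply*. All other coupling is *soft*. We arrange the variables in a forest of height $h$ using the sharp couplings alone, and let the nodes of each variable depend on the values of its ancestors. The resulting rule is accurate whatever the soft couplings are.

**Example.** Consider a switching time series with an unknown threshold.

```
th ~ Normal(0,1);  x[0] ~ Normal(0,1)
for (i in 1:n)
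  if (x[i-1]*x[i-1] > th)  x[i] ~ Normal(x[i-1]/2, 1)
  else                     x[i] ~ Normal(0, 1)
  observe(Normal(x[i],1), o[i])
```

Its density is discontinuous along $n$ curved surfaces and has unbounded support, so AQUA's theorem does not apply. Its dependency graph has cycles and arbitrarily long paths. But its sharp couplings form a star, so $h=2$. We compute its posterior distribution function in time polynomial in the input length, $\max_i|o_i|$ and $\log(1/\varepsilon)$.

**Contributions.** For the programs of Section 2, which have bounded nesting, and given a cutoff $K$, we prove the following.

- **Accuracy.** $S^{2^{O(h)}}$ nodes per variable give error $\varepsilon$ at a query point (Theorem 6). No continuity is assumed, and the error is measured against the untruncated posterior.
- **Automatic Cutoffs.** For *plain* programs, which cover AQUA's distributions with constant shape parameters, a moment bound supplies the cutoff. For each fixed such program and query, the error is at most $\exp(-M^c)$ for some $c>0$ and all large $M$ (Proposition 7).
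- **Running Time.** At treewidth $w$, inference takes time $S^{(w+1)2^{O(h)}}$ (Theorem 8). For fixed $w$ and $h$ this is polynomial in $S$, with no bound on the number of variables or on the treedepth of the dependency graph.
- **Lower Bound.** Under the Exponential Time Hypothesis (ETH), the exponent must be $\Omega(w2^h)$ for $w\ge3$, even for Lipschitz densities on a box (Theorem 9).

These results concern a new choice of nodes and use the program text. They do not apply to AQUA's uniform grid or to Lipschitz functions given as black boxes. The constants are large, and we report no implementation.

## 2 Preliminaries

**Language Syntax and Semantics.** Expressions are
$$E::=c\mid x_i\mid E+E\mid E\cdot E\mid \mathrm{ite}(E>0,E,E)\mid\psi(E),\qquad \psi\in\{\mathrm{inv},\log,\ln\Gamma,\exp\}.$$
Constants are rational and written in binary, and $\mathrm{inv}(u)=1/u$. The *primitives* $\mathrm{inv}$, $\log$ and $\ln\Gamma$ need positive arguments. The first argument of ite is a *test*, and only the selected branch is evaluated. An expression is *algebraic* if it contains no primitive.

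We take a program to be a list of expressions, called *factors*, in the variables $x_1,\dots,x_N$. One obtains this list from an AQUA program by unrolling loops and substituting assignments. Each sampling, `observe` or `factor` statement gives a factor, wrapped in the tests of the enclosing branches. All the continuous distributions listed in [1] can be written this way, and a Bernoulli variable can be coded by a piecewise constant density. Other external functions are not covered. A factor is $0$ where its evaluation is undefined, and is assumed nonnegative elsewhere.

The *size* $s\ge\max(N,2)$ is the total length of the factors and of the query point. The *nesting* is the length of the longest chain of tests and primitive arguments that contain one another. Throughout, the nesting is at most a fixed $\kappa$, on which implied constants may depend. Time means bit operations.

**Probability Density.** Let $f$ be the product of the factors, and assume $0<z=\int_{\mathbb R^N}f<\infty$. The posterior $\pi$ has density $f/z$. For a rational query point $a$, with coordinates $+\infty$ allowed, put $F(a)=\pi\{x:x_i\le a_i\text{ for all }i\}$.

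**Dependency Structure.** Each occurrence of a primitive is marked *sharp* or *soft*. The *dependency graph* joins variables that occur in a common factor. Its subgraph, the *sharp graph*, joins variables that occur in a common test or in the argument of a common sharp primitive.

The input includes a rooted forest on the variables in which every edge of the sharp graph joins an ancestor to a descendant. Its height $h$, counted in vertices, is the *sharp depth*. The least possible height is the treedepth of the sharp graph. The variables of a test or sharp argument form a clique, so they lie on one root-to-leaf path.

We may assume that every subtree is connected in the sharp graph. Indeed, each component has a vertex that is an ancestor of all its other vertices. Make that vertex a root, delete it, and recurse. The height does not increase.

**Definition 1 (Cutoff).** Let $K\ge2$ be an integer and $C$ a box whose endpoints are rationals of at most $K$ bits. The *window* $W$ consists of the points of $C$ at which all factors are defined and, during their evaluation:

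- every argument of a sharp inv, $\log$ or $\ln\Gamma$ lies in $[2^{-K},2^K]$;
- every argument of a sharp $\exp$ is at most $K$;
- every non-algebraic test has absolute value at least $2^{-K}$.

We call $(C,K)$ a *cutoff for* $\varepsilon$ if $\pi(W)\ge1-\varepsilon/8$ and the following holds. At every point of $C$, each soft primitive that is reached receives an argument in $[1/K,K]$, or in $[-K,K]$ for $\exp$.

Marking every primitive sharp makes the last condition void. A cutoff then exists for every $\varepsilon$, provided non-algebraic tests vanish with posterior probability zero.

## 3 Inference with Cylindrical Cubes

### 3.1 Notation and Basic Definitions

In this subsection the variables range over $(0,1)$.

**Definition 2 (Cylindrical Cube).** A cylindrical cube with $M$ nodes per variable consists of one list for each variable $v$ and each choice of indices in $\{1,\dots,M\}$ for the proper ancestors of $v$. Each list has $M$ nodes in $(0,1)$ and $M$ nonnegative weights of sum at most $1$.

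A multi-index $m\in\{1,\dots,M\}^N$ thus selects a point $x(m)$ and a product $\omega(m)$ of $N$ weights. The *Density Cube* of a function $g$ is $\mu(m)=\omega(m)g(x(m))$. We keep it in factored form, which needs at most $NM^h$ nodes.

**Definition 3 (Guards).** A *guard list* is a finite set $\mathcal G$ of nonconstant integer polynomials, each involving only variables on one root-to-leaf path. A Borel function $g$ on $(0,1)^N$ is *$(\mathcal G,B)$-piecewise* if $|g|\le B$ and, for each $\sigma\in\{\pm1\}^{\mathcal G}$, it agrees on the points with sign vector $\sigma$ with a polynomial bounded by $B$ on $\{x\in\mathbb C^N:|x_i|\le2\}$.

These polynomial pieces may couple all $N$ variables. We say that $\mathcal G$ has *complexity at most $X$* if $X$ bounds $N$, the sum of the degrees plus $2$, and $\log_2\|p\|_1$ for each $p\in\mathcal G$. Here $\|p\|_1$ is the sum of the absolute values of the coefficients.

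**Definition 4 (Projection).** Define families $\mathcal P_v$ and $\mathcal Q_v$ from the leaves upward. Write $y$ for $x_v$ and $x'$ for its proper ancestors. The family $\mathcal P_v$ consists of $y$, $1-y$, the guards whose deepest variable is $v$, and the members of $\mathcal Q_u$ for all children $u$ of $v$. Put
$$P_v=\prod_{p\in\mathcal P_v}p,\qquad R_v(x',\zeta)=\operatorname{Res}_y\big(P_v(x',y),P_v(x',y+\zeta)\big).$$
The family $\mathcal Q_v$ consists of the leading coefficients in $y$ of the members of $\mathcal P_v$, and the coefficients of $R_v$ in $\zeta$. Constants are discarded.

Suppose the leading coefficient of $P_v$ is nonzero at $x'$, and let $\beta_i$ be the roots of $P_v(x',\cdot)$, repeated with multiplicity. Then $R_v(x',\zeta)$ is a nonzero multiple of
$$\prod_{i,j}(\zeta+\beta_i-\beta_j).\tag{1}$$

Let $D_v\ge2$ be the total degree of $P_v$. The resultant has at most $D_v^2+1$ coefficients, each of degree at most $2D_v^2$. So the degrees in $\mathcal Q_v$ sum to at most $4D_v^4$, and $D_v\le X+4X\max_uD_u^4$ over the children $u$. Hence
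$$D:=\max_vD_v\le X^{2^{O(h)}}.$$
The Sylvester determinant gives $\|R_v\|_1\le(2^{D_v}\|P_v\|_1)^{2D_v}$, so the coefficient lengths obey a bound of the same form. Each polynomial has at most $h$ variables. All the families can therefore be computed in time $X^{2^{O(h)}}$.

**Definition 5 (Admissible Disc).** Let $\mathbb D$ be the open unit disc. A holomorphic map $\varphi:\mathbb D\to\mathbb C^k$ is *admissible* for a family of polynomials if it is real on $(-1,1)$, $\varphi(0)\in(0,1)^k$, and every member $p$ satisfies
$$p(\varphi(0))\ne0,\qquad\left|\frac{p(\varphi(t))}{p(\varphi(0))}-1\right|\le\frac12\quad(t\in\mathbb D).$$

### 3.2 Analysis

The analysis takes a precision $\ell\ge1$. It first replaces $f$ by an algebraic function $\tilde f$ (Lemma 1) and rescales $C$ to the unit cube. It then extracts a guard list of complexity at most $X$ (Lemma 2) and computes the projections. Finally it chooses nodes, using the parameters
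$$\rho=2^{-10}D^{-7},\qquad\Lambda=3\rho^{-h},\qquad Z=D(8D\Lambda+1),$$
$$q=\ell+3X+2,\qquad J=\ell+2X+1+\lceil\log_2Z\rceil.$$

The *base rule* is the $q$-point Gauss–Legendre rule on $[0,1]$ with its nodes and weights replaced by dyadic numbers of $O(q)$ bits within $4^{-q}$ of them. The nodes stay in $[0,1]$, and the weights stay nonnegative and do not increase. This rule is computable in time polynomial in $q$.

**Algorithm 1 (Nodes of $v$, given the nodes $x'$ of its proper ancestors).** Start with $I=[0,1]$.

1. Let $c$ be the midpoint of $I$. *Accept* $I$ if every $p\in\mathcal P_v$ satisfies
$$\sum_{j\ge1}\frac{|\partial_y^jp(x',c)|}{j!}(\Lambda|I|)^j<\frac12|p(x',c)|.\tag{2}$$
2. If $I$ is accepted, output the base rule scaled to $I$.
3. Otherwise, if $|I|>2^{-J}$, bisect $I$ and process both halves. If $|I|=2^{-J}$, discard it.

We run this from the roots downward. Lists are padded to a common length by repeating a node with weight zero. All arithmetic is rational.

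### 3.3 Formal Guarantee of Accuracy

We first bound the error of removing the primitives. The point to preserve is that soft primitives create no new tests.

**Lemma 1 (Approximation Error).** Let $(C,K)$ be a cutoff for $\varepsilon$. In time $(s+K+\ell)^{O(1)}$ one can replace each factor by an algebraic factor that is nonnegative on $C$, uses no new variables, and has nesting at most $\kappa$. The sharp graph gains no edge. The product $\tilde f$ of the new factors, extended by zero outside $C$, satisfies
$$\|\tilde f-f\|_{L^1}\le\varepsilon z/8+2^{-\ell}.$$

*Proof of Lemma 1.* Enlarging $K$ preserves a cutoff, so assume $K\ge s$. Put $H=2^{(2K+5)s}$ and $\delta=(4H)^{-s}2^{-K-2-n}$, with $n$ chosen below.

*Approximants.* Let $0<\alpha<\alpha'$ be rational and let $\psi$ be inv, $\log$ or $\ln\Gamma$. The ellipse with foci $\alpha,\alpha'$ through $\alpha/2$ lies in the right half-plane, where $\psi$ is holomorphic. Its Bernstein parameter is $r\ge1+\alpha/\alpha'$. Inside it, $|\psi|$ has a bound $A$ polynomial in $\alpha'$ and $1/\alpha$.

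Chebyshev interpolation of degree $d$ then has error at most $4Ar^{-d}/(r-1)$ [15, Theorem 8.2], and $\psi$ can be evaluated in time polynomial in the precision [16]. So a rational polynomial within $\delta$ of $\psi$ on $[\alpha,\alpha']$ is computable in time polynomial in $\alpha'/\alpha$, the lengths of $\alpha,\alpha'$, and $\log(1/\delta)$.

For a soft $\psi$, use one such polynomial on $[1/(2K),2K]$. For a sharp $\psi$, use one on each dyadic block $[2^i,2^{i+1}]$ of $[2^{-K-1},2^{K+1}]$, selected by tests. For a soft $\exp$, use a Taylor polynomial on $[-K-1,K+1]$. For a sharp $\exp$, use $0$ below $-\log_2(1/\delta)$ and a Taylor polynomial from there to $K+1$. Substituting these into a factor $E$ gives an algebraic expression $\tilde E$.

*Aborting.* Say that the evaluation of $\tilde E$ *aborts* if a sharp argument falls outside the range of its approximant, or if an originally non-algebraic test has absolute value below $2^{-K-1}$. The indicator $\mathrm{ok}_E$ of not aborting is algebraic. It is defined recursively by multiplying the indicators of the evaluated subexpressions by the relevant range tests.

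The new factor is $\mathrm{ok}_E\cdot(\tilde E+2^{-n})$. Its tests involve only the variables of old tests or sharp arguments. Each nesting level multiplies the length by a polynomial in $K+\log(1/\delta)$.

*Errors.* On $[2^{-K-2},2^{K+2}]$, or on $(-\infty,K+2]$ for $\exp$, each primitive and its derivative are bounded by $2^{2K+4}$. Fix $x\in C$. We claim that, until an abort occurs:

- the exact evaluation is defined and takes the same branches;
- exact and approximate values are bounded by $H$;
- a subexpression with $j$ nodes has error at most $(4H)^j\delta\le2^{-K-2-n}$.

This follows by induction along the evaluation. Leaves and outputs of primitives are bounded by $2^{2K+5}$, which gives the bound $H$. An operation multiplies the largest input error by at most $2H$ and adds at most $\delta$. Algebraic tests are exact, and the other tests have a margin larger than the error. Exact sharp arguments lie in the ranges above because there was no abort. Approximate soft arguments lie in the ranges of their approximants by Definition 1.

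The same error bound shows that no abort occurs on $W$. At a point of $C$ where no factor aborts, each new factor is nonnegative and within $2^{1-n}$ of the old one. At every other point $\tilde f=0$. Thus
$$\|\tilde f-f\|_{L^1}\le z(1-\pi(W))+2^{(K+1)s}\,s(2H)^s\,2^{1-n}.$$
A choice $n=\ell+O(Ks^2)$ finishes the proof. □

**Lemma 2 (Guard Extraction).** Let $g$ be an algebraic expression of length at most $X_0\ge\max(N,2)$ and bounded nesting. Suppose each test involves only variables on one root-to-leaf path. In time $X_0^{2^{O(h)}}$ one can compute a guard list $\mathcal G$ of complexity at most $X=X_0^{2^{O(h)}}$ for which $g$ is $(\mathcal G,2^X)$-piecewise.

*Proof of Lemma 2.* We use the following result [14, Chapter 13]. Given $n\ge2$ integer polynomials of degree at most $d\ge2$ in $h$ variables, with $\tau$-bit coefficients, they realize $(nd)^{O(h)}$ sign vectors, which can be listed in time $(nd)^{O(h)}\tau^{O(1)}$.

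Process the tests from the inside out. For a test $A$, list the realized strict sign vectors of the guards already produced for the tests inside $A$. Each vector decides those tests and reduces $A$ to a polynomial. If this polynomial is nonconstant, clear its denominators and add it to $\mathcal G$.

Every guard has degree and coefficient length $O(X_0)$. Each nesting level raises the bound on their number to a power $O(h)$, and $h^{O(1)}\le2^{O(h)}$. A strict sign vector of $\mathcal G$ decides every test in $g$. Finally, any choice of branches reduces $g$ to a polynomial bounded by $2^{X_0}$ on $\{|x_i|\le2\}$, by induction on the expression. □

The next lemma moves the integration variable along with the singularities when its ancestors move.

**Lemma 3 (Lifting).** Let $\varphi$ be a disc in the coordinates of the proper ancestors of $v$, admissible for $\mathcal Q_v$. There is a function $Y(y,t)$, defined for all but finitely many $y\in(0,1)$ and for $|t|<\rho$, smooth in $y$ and holomorphic in $t$, such that:

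(a) $Y(y,0)=y$ and $|\partial_yY-1|\le1/2$;

(b) for real $t$, the map $Y(\cdot,t)$ extends to an increasing homeomorphism of $[0,1]$;

(c) for each such $y$, the disc $t\mapsto(\varphi(\rho t),Y(y,\rho t))$ is admissible for $\mathcal P_v$.

*Proof of Lemma 3.* *The roots are holomorphic.* No member of $\mathcal Q_v$ vanishes along $\varphi$. So the degree of $P_v(\varphi(t),\cdot)$ is constant, and so is the order of $R_v(\varphi(t),\zeta)$ at $\zeta=0$. By (1), this order is the sum of the squared multiplicities of the distinct roots. The sum would drop if a root split under a small change of $t$, so no root splits.

Locally, each root is therefore the mean of its cluster, which is holomorphic by the argument principle. Since $\mathbb D$ is simply connected, the distinct roots are holomorphic functions $\beta_1,\dots,\beta_n$ on $\mathbb D$ that never meet, with $n\le D$. They include the constants $0$ and $1$.

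*Their differences vary slowly.* Let $\zeta(t)=\beta_i(t)-\beta_j(t)$ with $i\ne j$. It is a nonzero root of $R_v(\varphi(t),\zeta)=\sum_lr_l(t)\zeta^l$. This sum has $k\le2D^2$ nonzero terms, and each satisfies $|r_l(t)/r_l(0)|\in[1/2,3/2]$.

At a root, the two largest terms have absolute values within a factor $k$ of each other. So for some $l\ne l'$,
$$\Big|\log|r_l(0)/r_{l'}(0)|+(l-l')\log|\zeta(t)|\Big|\le\log(3k).$$
Thus $\log|\zeta(t)|$ stays in a fixed union of intervals of total length at most $k^2\log(3k)\le8D^5$. Its range is connected, so its oscillation is at most $8D^5$.

The Borel–Carathéodory inequality says that a holomorphic $L$ on $\mathbb D$ with $L(0)=0$ and $\operatorname{Re}L\le A$ satisfies $|L(t)|\le2A|t|/(1-|t|)$. For $L=\log(\zeta/\zeta(0))$ and $|t|<\rho$, it gives $|L(t)|\le1/(32D^2)$. Write $b_j=\beta_j(0)$ and $e_j(t)=\beta_j(t)-b_j$. Then
$$|e_i(t)-e_j(t)|\le\eta\,|b_i-b_j|\qquad(|t|<\rho),\qquad\eta=\frac1{16D^2}.\tag{3}$$

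*Interpolating the motion.* For real $y$ distinct from all $b_j$, put
$$\lambda_i(y)=\frac{|y-b_i|^{-1}}{\sum_l|y-b_l|^{-1}},\qquad Y(y,t)=y+\sum_i\lambda_i(y)e_i(t).$$
For each $j$, the triangle inequality gives
$$\sum_i\lambda_i|b_i-b_j|\le\frac n{\sum_l|y-b_l|^{-1}}+|y-b_j|\le(n+1)|y-b_j|.\tag{4}$$
Since $Y-\beta_j(t)=(y-b_j)+\sum_i\lambda_i(e_i-e_j)$, inequalities (3) and (4) imply
$$\left|\frac{Y(y,t)-\beta_j(t)}{y-b_j}-1\right|\le(n+1)\eta\le\frac1{8D}.\tag{5}$$

Now take $b_j$ nearest to $y$. Logarithmic differentiation gives $|\lambda_i'|\le2\lambda_i/|y-b_j|$, and $\sum_i\lambda_i'=0$. Hence
$$|\partial_yY-1|=\Big|\sum_i\lambda_i'(e_i-e_j)\Big|\le2(n+1)\eta\le\tfrac12.$$
This proves (a).

The map $t\mapsto\overline{\beta_j(\bar t)}$ is again one of the roots, namely the one starting at $\overline{b_j}$. Conjugate roots have equal weights $\lambda_j$, so $Y$ is real for real $t$. By (5), $Y$ extends continuously to each real $b_j\in[0,1]$, with value $\beta_j(t)$. In particular it fixes $0$ and $1$. With (a), this proves (b).

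For $p\in\mathcal P_v$, the value $p(\varphi(t),Y)$ is its leading coefficient times at most $D$ factors $Y-\beta_j(t)$. The multiplicities of these factors are constant by continuity. By the Schwarz lemma, the leading coefficient changes by a relative amount at most $\rho$ on $|t|<\rho$. By (5), the total relative change is at most
$$(1+\rho)\big(1+\tfrac1{8D}\big)^D-1\le e^{1/4}-1<\tfrac12.$$
This proves (c). □

Let $U$ be a set of variables closed under taking ancestors. Write $g_U$ for the integral of $g$ over the other variables, and put $\mathcal P_U=\bigcup_{v\in U}\mathcal P_v$.

**Lemma 4 (Regularity of Marginals).** Let $g$ be $(\mathcal G,B)$-piecewise and let $\varphi$ be admissible for $\mathcal P_U$. Then $g_U\circ\varphi$ extends from $(-\rho^h,\rho^h)$ to a holomorphic function on $|t|<\rho^h$, bounded by $2^NB$.

*Proof of Lemma 4.* Let $U'$ be obtained from $U$ by adding *all* variables whose proper ancestors lie in $U$. After some number $d\le h$ of such steps we reach all variables. We prove the claim with radius $\rho^d$ and bound $2^{N-|U|}B$, by induction on $d$.

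Suppose $d=0$. The family contains $x_i$ and $1-x_i$, so $\varphi$ maps $(-1,1)$ into the unit cube and $|\varphi_i|\le3/2$ on $\mathbb D$. Every guard has constant nonzero sign along the real diameter. Thus $g\circ\varphi$ is a single polynomial piece composed with $\varphi$, and the claim holds.

Suppose $d>0$. For each $v\in U'\setminus U$ we have $\mathcal Q_v\subseteq\mathcal P_U$, so Lemma 3 gives a function $Y_v$. Let $Y(y,t)=(Y_v(y_v,t))_v$. For real $|t|<\rho$, part (b) permits the change of variables
$$g_U(\varphi(t))=\int_{(0,1)^{U'\setminus U}}g_{U'}\big(\varphi(t),Y(y,t)\big)\prod_v\partial_yY_v(y_v,t)\,dy.$$

A member of $\mathcal P_v$ involves only $v$ and its ancestors. So by (c), the disc $t\mapsto(\varphi(\rho t),Y(y,\rho t))$ is admissible for $\mathcal P_{U'}$ for almost every $y$. By induction and (a), the integrand extends holomorphically to $|t|<\rho^d$, with bound
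$$2^{N-|U'|}B\,(3/2)^{|U'\setminus U|}\le2^{N-|U|}B.$$
The extensions are measurable in $y$, because their Taylor coefficients are limits of real difference quotients. Their integral is therefore holomorphic, with the same bound. □

The radius shrinks once per level of the forest, however many variables that level has. This keeps the number of nodes polynomial.

**Lemma 5 (Integration Error).** Let $\mathcal G$ have complexity at most $X$. Algorithm 1 builds a cylindrical cube with $M\le X^{2^{O(h)}}\ell^2$ nodes per variable, in time $(X+\ell)^{2^{O(h)}}$. Every $(\mathcal G,2^X)$-piecewise function $g$ satisfies
$$\Big|\int g-\sum_m\omega(m)g(x(m))\Big|\le2^{-\ell}.$$

*Proof of Lemma 5.* *Counting nodes.* By (2), no member of $\mathcal P_v$ vanishes on an accepted closed interval. In particular, all nodes lie in $(0,1)$. Since $\mathcal Q_u\subseteq\mathcal P_v$ for each child $u$, the polynomial $P_v(x',\cdot)$ is nonzero in every call of the algorithm.

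Suppose it has no complex root within $4D\Lambda|I|$ of $c$. Factoring $p(x',\cdot)$ bounds the left side of (2) by
$$\big((1+\tfrac1{4D})^D-1\big)|p(x',c)|<\tfrac12|p(x',c)|,$$
so $I$ is accepted. Hence at most $Z$ intervals of each length are rejected. At most $1+2ZJ$ intervals are accepted, and the discarded ones have total length at most $Z2^{-J}<1$. We may take $M=(1+2ZJ)q$. There are at most $NM^{h-1}$ calls, all using nodes of $O(J+q)$ bits. This gives the time bound.

*One interval.* Let $G$ be holomorphic and bounded by $B'$ on the disc of radius $3|I|$ about $c$. On $I$, it is within $\frac65B'36^{-q}$ of its Taylor polynomial of degree $2q-1$. The exact Gauss rule integrates that polynomial exactly and has positive weights. Also $|G'|\le B'/|I|$ on $I$. The rounded rule therefore has error at most
$$B'|I|\big(3\cdot36^{-q}+(q+1)4^{-q}\big)\le2B'|I|\,2^{-q}.\tag{6}$$

*All variables.* Order the variables $v_1,\dots,v_N$ with ancestors first, and put $U_i=\{v_1,\dots,v_i\}$. Let $T_i$ be the weighted sum of $g_{U_i}$ over the nodes of the first $i$ variables. Then $T_0=\int g$, and $T_N$ is the sum in the statement.

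Fix nodes $x$ for $U_{i-1}$ and an accepted interval $I$ for $v_i$. The disc $t\mapsto(x,c+\Lambda|I|t)$ is admissible for $\mathcal P_{U_i}$. For $\mathcal P_{v_i}$ this follows from (2), and the other members are constant and nonzero along the disc. By Lemma 4, $g_{U_i}(x,\cdot)$ extends to the disc of radius $3|I|$ about $c$, with bound $2^{2X}$.

Apply (6) on the accepted intervals and the bound $|g_{U_i}|\le2^X$ on the discarded ones. The weights of the earlier variables are nonnegative and have total at most $1$. Hence
$$|T_i-T_{i-1}|\le2^{2X+1-q}+2^XZ2^{-J}\le2^{-\ell-X}.$$
Summing over $i\le N\le X$ proves the lemma. □

We now combine the two errors. Let $g$ be $\operatorname{vol}(C)\tilde f$ in unit-cube coordinates, and let $\mu$ be its Density Cube. Include the rescaled polynomials $x_i-a_i$, for finite $a_i$, among the guards. Put $\hat z=\sum_m\mu(m)$. Let $\hat z_a$ be the same sum over the nodes that satisfy $x\le a$ in the original coordinates, and set $\hat F(a)=\hat z_a/\hat z$.

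**Theorem 6 (Accuracy of Cylindrical Quantization).** *Consider a program of size $s$, bounded nesting and sharp depth $h$, with $0<z<\infty$ and a query point $a$. Let $0<\varepsilon\le1$, and let $(C,K)$ be a cutoff for $\varepsilon$. For every integer $\ell\ge\max\{1,\log_2(16/(\varepsilon z))\}$, the analysis builds, in time $(s+K+\ell)^{2^{O(h)}}$, a nonnegative Density Cube in factored form with*
$$M\le(s+K+\ell)^{2^{O(h)}}\qquad\text{and}\qquad|\hat F(a)-F(a)|\le\varepsilon.$$

*Proof of Theorem 6.* Lemmas 1 and 2 give a guard list of complexity at most $X=(s+K+\ell)^{2^{O(h)}}$. Both $g$ and its product with the query indicator are $(\mathcal G,2^X)$-piecewise. Lemma 5 gives the bounds on $M$ and on the time. Together with Lemma 1 it gives, for every $\ell\ge1$,
$$|\hat z-z|,\quad|\hat z_a-zF(a)|\ \le\ \varepsilon z/8+2^{1-\ell}.\tag{7}$$
For $\ell$ as stated, the right side is at most $\varepsilon z/4$. Then $\hat z\ge3z/4$, and
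$$|\hat F(a)-F(a)|\le\frac{|\hat z_a-zF(a)|+F(a)|z-\hat z|}{\hat z}\le\frac{2\varepsilon}3.\qquad\square$$

## 4 Optimizations

**Choosing the Cutoff.** Call a program *plain* if:

- all its tests are algebraic;
- each argument of inv, $\log$ or $\ln\Gamma$ is algebraic, or is at least $1$ wherever it is evaluated;
- each argument of $\exp$ is at most $s^2$ wherever it is evaluated, or has the form $\alpha\log A$ with a constant $|\alpha|\le s$.

The Normal, Uniform, Exponential, Laplace, Triangular, Gamma, Beta and Student-T densities have plain forms when their shape parameters are constants of size at most $s$ and their other parameters are algebraic. So do mixtures of these densities and the logistic link.

**Proposition 7 (Automatic Cutoff).** Consider a plain program of bounded nesting, with all primitives sharp. Suppose that, for some $0<\theta\le1$ and $b\ge0$,
$$\mathbb E_\pi\big[(\|x\|_\infty+f(x)/z)^\theta\big]\le2^b.\tag{8}$$
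Put $T=\lceil(b+\log_2(16/\varepsilon))/\theta\rceil$. Then $C=[-2^T,2^T]^N$ and a suitable $K=s^{O(1)}T$ form a cutoff for $\varepsilon$.

Consequently, for a fixed such program and query there is $c>0$ such that, for all large $M$, the analysis achieves error at most $\exp(-M^c)$ with $M$ nodes per variable.

*Proof of Proposition 7.* By Markov's inequality, $x\in C$ and $f(x)/z\le2^T$ outside a set of posterior mass $\varepsilon/16$.

Let $p$ be a nonzero integer polynomial of degree at most $s$, and let $0<\lambda<1$. We claim that $|p|\ge\lambda^s$ on $C$, outside a set of volume at most $2s\lambda\,2^{(T+1)N}$. Take leading coefficients successively in $x_N,\dots,x_1$, ending at a nonzero integer. The degrees in the eliminated variables sum to at most $s$. Exclude the points where some $x_i$ is within $\lambda$ of the real part of a root of the polynomial at its stage. Factoring at each stage, and Fubini's theorem, prove the claim.

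The choices of branches reduce the algebraic arguments to at most $s2^s$ polynomials, each with a common denominator at most $2^s$. Apply the claim to the nonzero ones, with a suitable $\log(1/\lambda)=O(sT)$. Since the density is at most $2^T$, this removes further posterior mass at most $\varepsilon/16$.

At the remaining points with $f>0$, every evaluated argument of inv, $\log$ or $\ln\Gamma$ is at least $2^{-K_0}$, where $K_0=O(s^2T)$. We may take $K_0\ge s^2$ large enough that all algebraic subexpressions are bounded by $2^{K_0}$ on $C$.

Suppose the arguments at one nesting level are bounded by $2^{K'}$, with $K'\ge K_0$. By plainness, those of $\exp$ are at most $sK'$. So the primitives return values bounded by $2^{O(sK')}$, and expressions at the next level are bounded by $2^{O(s^2K')}$. After $\kappa$ levels we obtain $K=s^{O(1)}T$.

For a fixed program, $K=O(\log(2/\varepsilon))$. Theorem 6 then gives $M\le(\log(1/\varepsilon))^{O(1)}$ for small $\varepsilon$, which is the last assertion. □

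Condition (8) holds for every bounded density on a box. It therefore covers the setting of [1, Theorem 3] for plain programs, once $f$ is multiplied by the indicator of the box. It also allows Cauchy tails and the poles of $\mathrm{Beta}(1/2,1/2)$.

**Inference for Many Variables.** The Density Cube has $M^N$ entries, but it can be summed without listing them.

**Theorem 8 (Running Time).** *In the setting of Theorem 6, suppose a tree decomposition of the dependency graph of width $w$ is given. Without knowing $z$, one can compute $F(a)$ within $\varepsilon$ deterministically in time*
$$S^{(w+1)2^{O(h)}},\qquad S=s+K+\log(1/\varepsilon)+\log^+(1/z).$$

*Proof of Theorem 8.* Regard the indices $m_v$ as discrete variables. The node and weight of $v$ depend only on the indices of $v$ and its ancestors. Enlarge each bag by the ancestors of its members, so that it has at most $h(w+1)$ elements. Every factor and weight of $\mu$ then depends only on the indices in one bag.

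An enlarged bag contains $v$ exactly when the original bag meets the subtree of $v$. This subtree is connected in the sharp graph, hence in the dependency graph. The bags that meet it therefore form a connected set. So the enlarged bags are a tree decomposition of the discrete model.

Variable elimination [17] now computes $\hat z$ and $\hat z_a$ with $s^{O(1)}M^{h(w+1)}$ factor evaluations and arithmetic operations. The nodes and weights are dyadic and the factors are algebraic expressions. Thus the entries of each table have a common denominator, and all numbers have length polynomial in $X+J+q$.

To choose $\ell$, try $\ell=1,2,4,\dots$ and stop when $2^{1-\ell}\le\varepsilon\hat z/16$. At that point (7) gives $\hat z\le\frac98z+\frac1{16}\hat z$, so $\hat z\le\frac65z$. Hence $2^{1-\ell}\le\varepsilon z/8$, as Theorem 6 requires. Conversely, once $2^{1-\ell}\le\varepsilon z/32$, (7) gives $\hat z\ge z/2$ and we stop. Thus $\ell=O(S)$. □

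**Example (continued).** Mark every primitive in the program of Section 1 soft. Then $w=h=2$. Let $A=1+\max_i|o_i|$. On the unit cube $f\ge e^{-O(nA^2)}$, so $\log(1/z)=O(nA^2)$.

The observation densities are at most $1$, so $f$ is at most the prior density. Under the prior, every variable is bounded in absolute value by twice the largest absolute value of $N$ standard Gaussians. The posterior mass outside $[-R,R]^N$ is therefore at most $2Ne^{-R^2/8}/z$. We obtain a cutoff with $R^2$ and $K$ of order $nA^2+\log(1/\varepsilon)$, and Theorem 8 gives the claimed polynomial time.

## 5 Limits of Quantized Inference

The exponent in Theorem 8 is linear in $w$ and exponential in $h$. We show that both dependences are needed, and that they multiply.

ETH states that, for some $\delta>0$, 3-SAT on $n$ variables has no $O(2^{\delta n})$ algorithm. The sparsification lemma [18] and the usual splitting of variables give the following consequence. For some $c_0>0$, no $O(2^{c_0m})$ algorithm decides formulas with $m$ clauses of size at most three in which each variable occurs at most three times.

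**Theorem 9 (Lower Bound).** *Assume ETH. There is $c>0$ such that, for all $w\ge3$ and $h\ge1$, no deterministic algorithm solves the problem of Theorem 8 for width $w$ and sharp depth $h$ in time $O(S^{cw2^h})$. This holds even for algebraic programs of nesting one with $z\ge1$ and a Lipschitz density of bounded support.*

*Proof of Theorem 9.* Fix $R=\lfloor w/3\rfloor$ and $k=2^h-1$. Constants in this proof may depend on $R$ and $k$. Take a formula as above.

*Layout.* Distribute the clauses evenly among $k$ columns. The *type* of a Boolean variable is the set of columns in which it occurs, so there are at most $(k+1)^3$ types. Distribute the variables of each type evenly among $R$ rows.

Cell $(r,j)$ holds one bit for each variable of row $r$ that occurs in column $j$. Each cell has at most $3m/(kR)+O(1)$ bits, and the total number of bits is $\beta\le3m$. Identify the contents of a cell with an integer $c_{rj}$.

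Give each pair of consecutive copies of a variable its own exponent $e=O(m)$. Let the first copy contribute $2^e$ times its bit, and the second $-2^e$ times its bit. Let $A_{rj}(c_{rj})$ be the total contribution of a cell. Then $\sum_jA_{rj}(c_{rj})=0$ exactly when all copies in row $r$ agree, as one sees by considering the least exponent with a disagreement.

*Program.* Let $\Delta$ be the symmetric triangular probability density on $[-1/(4k),1/(4k)]$. Let $\chi$ be the trapezoidal function equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $(-1/2,1/2)$. Use real variables $u_0$, $u_{rj}$ and $y_{rj}$, with the convention $y_{r0}=0$. Include the factor $\Delta(u_0)+\Delta(u_0-1)$ and, for each cell, the factor
$$\sum_{c_{rj}}\Delta(u_{rj}-c_{rj})\,\Delta\big(y_{rj}-y_{r,j-1}-A_{rj}(c_{rj})\big).$$

Each row has the *check* $\chi(y_{rk})$. Each clause concerns at most three cells, all in one column. Its check is the sum, over the contents of those cells that satisfy it, of the product of the corresponding terms $\chi(u_{rj}-c_{rj})$. For each check $E$, include the factor $\chi(u_0)+\chi(u_0-1)E$.

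Each test involves a single variable or a pair $y_{r,j-1},y_{rj}$. The sharp graph thus consists of isolated vertices and paths on $k$ vertices. Choosing midpoints recursively gives a forest of height $h$. The bags $\{u_0\}\cup\{u_{rj},y_{rj},y_{r,j-1}:r\le R\}$ form a path decomposition of width at most $3R\le w$. The density is Lipschitz and has bounded support.

*Correctness.* Fix the contents of all cells. The corresponding product of triangular terms integrates to one. On its support, $u_{rj}$ is within $1/4$ of $c_{rj}$, and $y_{rk}$ is within $1/4$ of the integer $\sum_jA_{rj}(c_{rj})$. Every check is therefore exactly $1$ or $0$, according to whether its condition holds.

If the formula has $\nu$ satisfying assignments, then $z=2^\beta+\nu$ and
$$\pi\{u_0>1/2\}=\frac{\nu}{2^\beta+\nu}.$$
This is either $0$ or at least $2^{-3m-1}$. Accuracy $\varepsilon=2^{-3m-3}$ thus decides satisfiability.

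A box containing the support gives a cutoff with $K=O(m)$, and $S\le2^{9m/(kR)}m^{O(1)}$. Since $kR\ge w2^h/10$, an algorithm with exponent $cw2^h$ decides the formula in time $2^{90cm}m^{O(1)}$. Taking $c=c_0/100$ contradicts ETH. □

## 6 Related Work

**Discretization of Probabilistic Programs.** We take from AQUA [1] the representation of a posterior by cubes and the early elimination of local variables. Interval traces [2], polynomial solving [3] and Riemann sums [4] give sound bounds for programs with recursion or unbounded loops, which we do not treat. To our knowledge, they come with no general running time polynomial in $\log(1/\varepsilon)$.

Bit blasting [5] represents mixed-gamma densities succinctly in the number of bits. Slice [6] discretizes exactly when continuous values are compared with constants, in a language without arithmetic. Theorem 6 allows nonlinear tests between continuous variables. Without tests or sharp primitives, our method reduces to classical Gaussian quadrature followed by variable elimination.

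**Symbolic Inference.** The closest algorithm is the search-based integration of Zeng and Van den Broeck [7]. It follows a pseudo tree, propagates critical points upward, and instantiates each variable at finitely many values. Our ancestor-dependent nodes follow this idea.

That work and its message-passing extension [8] are exact. They take polynomial time for linear constraints on tree-shaped dependency graphs of bounded diameter. Zeng et al. [9] prove hardness beyond tree-shaped graphs of logarithmic diameter. Theorem 8 handles nonlinear constraints, transcendental densities, cycles and long paths, because it bounds the depth of the sharp graph only. For discrete programs of bounded treewidth, Peterseim and Lopuhaä-Zwakenberg [10] obtain time polynomial in the number of digits and in the logarithm of the inverse acceptance probability.

**Volume Computation.** Lairez, Mezzarobba and Safey El Din [11] compute the volume of a fixed compact semi-algebraic set in time essentially linear in the number of digits. Their dependence on precision is better than ours, but their bound is not polynomial in the dimension.

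Several of our tools are borrowed. Definition 4 is a variant of Collins's cylindrical projection [12]. The map in Lemma 3 is a quantitative form of Whitney interpolation, as used by Parusiński and Păunescu [13]. Grading intervals toward singularities is standard in quadrature [19], and holomorphic charts for semi-algebraic sets are developed by Binyamini and Novikov [20]. The lower bound uses the accumulation of sums along a chain, as in [9], the grouping of Boolean variables, as in [21], and a layout in the spirit of Marx's embeddings [22].

## 7 Conclusion

For programs of bounded nesting with a given cutoff, the number of quantization nodes depends on the graph structure only through the depth of the sharp couplings. At bounded sharp depth it is polynomial in $S$, and quantization increases the treewidth by only a bounded factor. Under ETH and for $w\ge3$, the optimal exponent of inference lies between $\Omega(w2^h)$ and $w2^{O(h)}$. The exact base of this exponential remains open.
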